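# One Update at a Time: Age-Power Limits for Non-Preemptive Pipelines and Completion-Driven Parallel Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An update that needs $n$ sequential computation steps can be processed alone or alongside other updates. We study which choice gives the lower Age of Information (AoI) when workloads are independent and exponential and power grows as speed to the power $\alpha$. We first derive the exact average age of a bufferless non-preemptive pipeline with a zero-wait first server, for every $n$ and arbitrary fixed service rates. We then prove that serving one update at a time is at least as good as every such pipeline at equal power, for all $n$ and all mean workloads, if and only if $\alpha\le\alpha_0\approx6.80$. For equal workloads and $2\le\alpha\le5$, it also beats every work-conserving non-preemptive pipeline with finite buffers and at least two servers. Finally, we consider parallel servers with equal step workloads, under policies that act only at step completions and do not measure time. Placing all servers on a single update is exactly optimal in this class, for every number of steps and servers, if and only if $\alpha\ge3$.

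## I. Introduction

An edge node often has to run several stages of computation on a sensor reading before a monitor can use it. The designer must decide how fast each stage runs and how many readings are in progress at once. Both decisions affect the freshness of the output and the power drawn.

Ramani, Seskar and Yates [1] posed this problem and compared seven designs with two steps and two servers. This paper asks how far their conclusions extend, and whether designs of the same kind can improve on them.

### A. One Update or Many in Progress

Two results of [1] favor keeping a single update in progress. The first concerns servers in series. Synchronous Sequential Service (SSS), which starts an update only after the previous one is delivered, beat both non-preemptive asynchronous pipelines. These were the bufferless M/M/1/1 model and the M/M/1/2\* model, which keeps the freshest waiting update.

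The second concerns parallel servers. The lowest age among the seven designs belongs to the Parallel Shared Intermediate Updates (P-SIU) policy, in which all servers race on the same step of the same update.

### B. Age-Power Trade-off

Overlapping updates shortens the time between deliveries, but it keeps more servers busy. Under a power budget, each server must then slow down. The slowdown is mild when $\alpha$ is large, so the outcome depends on the hardware.

The technology range quoted in [1] is $5\le\alpha\le23/3$, and the comparisons there use $\alpha=5$. We show that the advantage of SSS over bufferless pipelines stops being universal inside this range.

### C. Paper Outline and Main Contributions

Section II gives the model, in which all workloads are independent and exponential.

Section III treats servers in series with fixed rates.

- Theorem 1 gives the exact age of the M/M/1/1 pipeline for any length and any rates.
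- Theorem 2 bounds this age below by the mean total service time plus the reciprocal of the throughput.
- Theorem 3 shows that SSS is at least as good as M/M/1/1, for all lengths and mean workloads, exactly when $\alpha\le\alpha_0\approx6.80$.
- Theorem 4 solves the rate optimization asymptotically for long M/M/1/1 pipelines with equal workloads. There the ranking reverses at $\alpha_1\approx9.63$.
- Theorem 5 shows that, for equal workloads and $2\le\alpha\le5$, no choice of finite buffers, discard rules and rates lets a work-conserving non-preemptive pipeline beat SSS.

Section IV treats parallel servers with equal workloads. For $\alpha\ge3$, Theorem 6 shows that no completion-driven policy improves on P-SIU. This class contains all seven designs of [1], and the condition on $\alpha$ is sharp.

Section V gives numerical values, and Section VI describes what remains open.

### D. Related Work

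Yates [2] found the average age of a line of preemptive exponential servers of any length. For bufferless non-preemptive lines, the average-age formulas we know of concern two servers [1], [3]. Sinha et al. [4] treat longer lines, but they compute the mean peak age, by a recursion.

Momčilović and Squillante [5] studied throughput and cost in linear loss networks. We claim no novelty for the throughput of a bufferless line or for its description by coalescing paths. Lemma 1 is a form of the Karlin–McGregor formula [6], and related determinants for coalescing Brownian motions appear in [7]. We also use Harris's inequality [8] and a standard comparison from reliability theory [9].

Zhou et al. [10] minimize age on one speed-scalable CPU under a power budget, using waiting and adaptive speeds. The idea that waiting can reduce age is due to [11], [12], and it underlies the example in Section IV.

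## II. System Model Overview

### A. Processing Speed and Power Consumption

Step $i\in\{1,\dots,n\}$ has an exponential workload of mean $c_i>0$, independently for every execution. As in [1], a server that executes step $i$ at rate $\mu_i$ draws power $(c_i\mu_i)^\alpha$, where $\alpha>1$. An idle server draws none. *Equal workloads* means $c_1=\dots=c_n=1$.

Let $W_1,\dots,W_n$ be independent exponential variables with means $t_i=1/\mu_i$. Put
$$S=\sum_i W_i,\qquad T=\sum_i t_i,\qquad \sigma^2=\sum_i t_i^2,\qquad \mathcal E=\sum_i c_i^\alpha t_i^{1-\alpha}.$$
Thus $\mathcal E$ is the mean energy of one complete update. We write $f$, $F$ and $\bar F=1-F$ for the density, distribution function and tail of $S$.

In a *pipeline*, server $i$ executes step $i$ at the fixed rate $\mu_i$. Server 1 starts a fresh update whenever it finishes one. Server $i\ge2$ obeys three rules:

1. It holds at most $K_i<\infty$ updates, counting the one in service.
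2. It works whenever it holds an update, and it never interrupts a service.
3. It discards only when an arrival finds it full. It then discards either the arrival or one waiting update.

The service order and the choice of discarded update may follow any causal rule. The M/M/1/1 pipeline has all $K_i=1$. The M/M/1/2\* pipeline has all $K_i=2$ and discards the waiting update.

### B. Problem Formulation

The age at the monitor is the time since the freshest delivered update was generated. At time 0 the age is zero and servers $2,\dots,n$ are empty. The average age $\Delta$ is the long-run time average of the expected age, taken as a lower limit if necessary.

The queue lengths form a finite Markov chain, so server $i$ has a long-run departure rate $\lambda_i$. It is busy a fraction $\lambda_it_i$ of the time. The average power therefore satisfies
$$P=\sum_i\lambda_ic_i^\alpha t_i^{1-\alpha},\qquad \lambda_n\mathcal E\le P\le \mathcal E/t_1.\tag{1}$$

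Running a design $k$ times faster divides $\Delta$ by $k$ and multiplies $P$ by $k^\alpha$. Hence
$$J=\Delta\,P^{1/\alpha}$$
is invariant under scaling, and the design attains age $JP_0^{-1/\alpha}$ at power $P_0$. The optimization problem of [1] is equivalent to minimizing $J$ over the rates. We denote the infimum by $J^*$, and we normalize $T=1$ when convenient.

### C. Poisson Clock Overview

Give server $i$ an independent Poisson clock of rate $\mu_i$. At each ring, the service in progress, if any, ends. Let $\nu_i(x)$ be the first ring of clock $i$ strictly after $x$, and define
$$\phi_0(x)=x,\qquad \phi_i(x)=\nu_i(\phi_{i-1}(x)),\qquad \phi=\phi_n.$$
We call $(\phi_i(x))_i$ the *path from $x$*. Its increments have the law of $(W_i)_i$. The function $\phi$ is a nondecreasing, right-continuous step function.

**Lemma 1.** *For $x_1<\dots<x_k$, the vector $(\phi(x_1),\dots,\phi(x_k))$ has density $\det[f(y_l-x_j)]_{j,l}$ on the region $y_1<\dots<y_k$.*

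*Proof.* For one server of rate $\mu$, the density is $\prod_j\mu e^{-\mu(y_j-x_j)}$ times the indicator of $x_1<y_1\le x_2<y_2\le\cdots$. This indicator equals $\det[\mathbf 1\{x_j<y_l\}]$, which proves the case $n=1$.

Paths that end apart are apart at every server. The general case therefore follows by composing these kernels with the Cauchy–Binet formula. ∎

Let $W_j'$ be independent copies of the $W_j$. Let $g_i$ be the density of $Z_i=\sum_{j\le i}(W_j-W_j')$. Define
$$X_0=0,\qquad X_i=\frac1{2g_i(0)},\qquad X=X_n,\qquad Y=\mathrm E|Z_n|.$$
Both $X$ and $Y$ are symmetric functions of the rates.

**Lemma 2.** *We have $0\le X_i-X_{i-1}\le t_i$ for every $i$, and*
$$\sigma\le Y\le X\le\min\{T,\ \tfrac\pi2Y,\ \sqrt\pi\,\sigma\}.\tag{2}$$

*Proof.* We use the following fact [9]. If $U\ge0$ has a log-concave tail and $\xi$ is exponential with the same mean, then $\mathrm E\,h(U)\le\mathrm E\,h(\xi)$ for every convex $h$.

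Each $g_i$ is a convolution of Laplace densities, so it is even and log-concave. Let $U_i$ have tail $g_i(u)/g_i(0)$. Its mean is $X_i$. We have $X_1=t_1$, and for $i\ge2$,
$$1\ge\frac{X_{i-1}}{X_i}=\frac{\mathrm E\,g_{i-1}(W_i)}{g_{i-1}(0)}=1-\mathrm E\,e^{-U_{i-1}/t_i}\ge\frac{X_{i-1}}{X_{i-1}+t_i}.$$
This proves the first claim, and hence $X\le T$.

Now take $h(u)=u^2$. Applied to $|Z_n|$, the fact gives $2\sigma^2\le2Y^2$. Applied to $U_n$, it gives $2XY\le2X^2$.

Finally, $Z_n$ is a centered Gaussian with random variance $V=\sum_i2t_iW_i$, in law, as characteristic functions show. Hence
$$Y=\sqrt{2/\pi}\;\mathrm E\,V^{1/2},\qquad 1/X=\sqrt{2/\pi}\;\mathrm E\,V^{-1/2}.$$
Jensen's inequality gives $X\le\frac\pi2Y$ and $Y\le2\sigma/\sqrt\pi$. ∎

## III. Servers in Series

### A. Synchronous Sequential Service (SSS)

Under SSS, each delivery starts a new cycle whose length is distributed as $S$. The renewal-reward theorem gives
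$$\Delta_{\rm SSS}=\mathrm E S+\frac{\mathrm E S^2}{2\,\mathrm E S},\qquad P_{\rm SSS}=\frac{\mathcal E}{T}.$$
With $T=1$,
$$J_{\rm SSS}=\frac{3+\sigma^2}{2}\,\mathcal E^{1/\alpha}.\tag{3}$$
For equal workloads, equal rates minimize both factors, so $J^*_{\rm SSS}=(3n+1)/2$.

### B. M/M/1/1

Between two consecutive rings, a bufferless server accepts its first arrival and discards the others. By induction on $i$, the departure times of server $i$ are the values of $\phi_i$ on $[0,\infty)$. The update that leaves at such a time is the one generated at the left end of the corresponding level set.

In particular, the update generated at $x>0$ is delivered exactly when $\phi$ jumps at $x$, and it arrives at time $\phi(x)$.

Lemma 1, applied to the first $i$ servers, gives
$$\Pr[\phi_i(0)<\phi_i(h)]=\Pr[Z_i<h]-\Pr[Z_i>h]=\Pr[|Z_i|<h].$$
Counting jumps on finer and finer dyadic grids shows that
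$$\lambda_i=2g_i(0)=1/X_i.\tag{4}$$

Let $\psi(x)$ be the next value that $\phi$ takes after $\phi(x)$. It is the first delivery time of an update generated after $x$. For $t>a$, the age at time $t$ is therefore below $a$ exactly when $\psi(t-a)\le t$. By stationarity of the clocks, the age at time $t$ has the law of $\min\{\psi(0),t\}$. Thus
$$\Delta_{\rm M/M/1/1}=T+\mathrm E D,\qquad D=\psi(0)-\phi(0).\tag{5}$$
In words, the stationary age is distributed as the second delivery time of a pipeline that starts empty.

**Theorem 1.** *For every $n$ and all rates,*
$$\Delta_{\rm M/M/1/1}=T+\frac52\int_0^\infty\big(\bar F(u)-\bar F(u)^3\big)\,du-\int_0^\infty f(u)^2\,\mathrm E\big[(S-u)_+^2\big]\,du.\tag{6}$$
*In particular, the average age does not depend on the order of the rates.*

*Proof.* For $n=1$, both sides equal $2t_1$. Let $n\ge2$, so that $f$ is Lipschitz on $\mathbb R$ and $f(0)=0$. Put
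$$R(u)=\mathrm E(S-u)_+,\qquad G(u)=\tfrac12\mathrm E(S-u)_+^2.$$
Then $R'=-\bar F$ and $G'=-R$. For $0\le a\le b$, define
$$H(a,b)=\mathrm E\big[(\phi(b)-\phi(a))\,\mathbf 1\{\phi(a)=\phi(0)\}\big].$$

Write the indicator as $1-\mathbf 1\{\phi(0)<\phi(a)\}$. Apply Lemma 1 with two paths to the first term and with three paths to the second. Fix $y=\phi(a)$ and integrate out the other coordinates, using
$$\int_{v<y}f(v-x)\,dv=F(y-x),\qquad\int_{v>y}(v-y)f(v-x)\,dv=R(y-x).$$
The two terms combine into
$$H(a,b)=\int\det\begin{pmatrix}\bar F(y)&f(y)&R(y)\\-F(y-a)&f(y-a)&R(y-a)\\-F(y-b)&f(y-b)&R(y-b)\end{pmatrix}dy.$$

The determinant vanishes for $y<a$. For $y\ge a$, its first row decays exponentially in $y$, its second row is bounded, and its third row is Lipschitz in $b$. Hence $\partial_bH$ is continuous and decays exponentially in $a$, uniformly in $b$. Also $H(a,a)=0$.

The sum $\sum_{j\ge0}H(jh,jh+h)$ equals $\mathrm E[\phi(x_h)-\phi(0)]$, where $x_h$ is the first multiple of $h$ with $\phi(x_h)>\phi(0)$. Along $h=2^{-k}$, the variable inside this expectation decreases to $D$. The sum converges to $\int_0^\infty\partial_bH(a,a)\,da$, which therefore equals $\mathrm E D$.

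Substitute $u=y-a$. Only the first row then depends on $a$, and integrating it gives
$$\mathrm E D=\int_0^\infty\det\begin{pmatrix}R&\bar F&G\\-F&f&R\\f&-f'&\bar F\end{pmatrix}du=\int_0^\infty\big[2fR\bar F+f'R^2+F\bar F^2+GFf'-Gf^2\big]\,du.$$
Integration by parts on $[0,\infty)$ gives
$$\int f'R^2=2\int fR\bar F,\qquad \int GFf'=\int fRF-\int Gf^2,$$
$$\int fR=\int F\bar F,\qquad \int fR\bar F=\tfrac12\int(\bar F-\bar F^3).$$
Since $F\bar F+F\bar F^2=\bar F-\bar F^3$,
$$\mathrm E D=\int\big[3fR\bar F+fR+F\bar F^2-2Gf^2\big]=\tfrac52\int(\bar F-\bar F^3)-2\int Gf^2.$$
Together with (5), this is (6). ∎

By (1), throughput controls power. The next theorem shows that it also constrains age.

**Theorem 2.** *For every $n$ and all rates, $T+1/\lambda_n\le\Delta_{\rm M/M/1/1}\le2T$.*

*Proof.* We have $\psi(0)\le\phi(\phi(0))$. By the strong Markov property, the right side has mean $2T$. This proves the upper bound.

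For the lower bound, add a ring of clock 1 at time 0. This does not change $D$. Let $A$ be the event that $\phi$ jumps at 0.

The expected number of jumps of $\phi$ in $(0,1]$ is $\lambda_n$. The sum of $\psi(x)-\phi(x)$ over these jumps telescopes to $\psi(1)-\psi(0)$, which has mean 1. Every jump occurs at a ring of clock 1, so the Palm formula for a Poisson process gives
$$\mu_1\Pr[A]=\lambda_n,\qquad\mu_1\mathrm E[D\,\mathbf 1_A]=1.\tag{7}$$

Let $e_i=\phi_i(0)$ and $W_i=e_i-e_{i-1}$. Given $W=(W_i)_i$, the restrictions of the clocks to the sets $(-\infty,e_{i-1}]$ and $(e_i,\infty)$ are independent Poisson processes, apart from the added ring. Call them the early and late rings.

The event $A$ says that the path leaving server 1 at time 0 leaves each server $i\ge2$ by time $e_{i-1}$. It depends only on the early rings, and
$$\Pr[A\mid W]=\Pr\Big[\sum_{j=2}^iW_j'\le\sum_{j=1}^{i-1}W_j\ \text{ for }2\le i\le n\ \Big|\ W\Big].$$
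This is nondecreasing in every $W_j$.

A path from $x>0$ ends after $e_n$ exactly when $\phi_{i-1}(x)\ge e_i$ for all $i$. Such a path uses only late rings. Shift time by $e_n$. Given $W$, the variable $D$ then has the law of
$$\min\big\{\tilde\phi_n(x):\ \tilde\phi_{i-1}(x)\ge-(W_{i+1}+\dots+W_n)\ \text{ for }1\le i\le n\big\},$$
where $\tilde\phi$ is built from fresh clocks. Increasing any $W_j$ relaxes the constraints. Thus $\mathrm E[D\mid W]$ is nonincreasing in every $W_j$.

Given $W$, the event $A$ and the variable $D$ are independent. Harris's inequality [8] states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Hence $\mathrm E[D\mathbf 1_A]\le\mathrm E[D]\Pr[A]$, and (7) gives $\mathrm E D\ge1/\lambda_n$. ∎

**A slow first server.** The lower bound is asymptotically attained by the following rates. Fix $0<x<1$ and set
$$t_1=x,\qquad t_2=\dots=t_n=\frac{1-x}{n-1}.\tag{8}$$
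As $n\to\infty$, $S$ converges in $L^2$ to $W_1+1-x$. Its density is bounded by $1/x$ and converges in $L^1$. Both integrals in (6) therefore converge. They are unchanged by a shift of $S$, so their limits are those of a single exponential of mean $x$. Hence
$$\Delta_{\rm M/M/1/1}\to1+x,\qquad\sigma\to x.\tag{9}$$

### C. M/M/1/1 against SSS

Define
$$\alpha_0=\min_{0<x<1}\ \frac{\ln(1/x)}{\ln\frac{3+x^2}{2+2x}}\approx6.80.$$
The denominator is positive and the ratio diverges at both ends, so the minimum exists. By definition, $\alpha\le\alpha_0$ is equivalent to
$$(1+x)\,x^{-1/\alpha}\ge\frac{3+x^2}2\qquad\text{for all }0<x\le1.\tag{10}$$

**Theorem 3.** *The inequality $J^*_{\rm SSS}\le J^*_{\rm M/M/1/1}$ holds for every $n$ and all mean workloads if and only if $\alpha\le\alpha_0$.*

*Proof.* Let $\alpha\le\alpha_0$ and take any rates with $T=1$. By (2), $\sigma\le X\le1$. Theorem 2, (1), (4) and (10) give
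$$J_{\rm M/M/1/1}\ge(1+X)\Big(\frac{\mathcal E}X\Big)^{1/\alpha}\ge\frac{3+X^2}2\,\mathcal E^{1/\alpha}\ge\frac{3+\sigma^2}2\,\mathcal E^{1/\alpha}.$$
By (3), the last expression is $J_{\rm SSS}$ at the same rates.

Now let $\alpha>\alpha_0$. Choose $x$ violating (10) and take the rates (8). Define the workloads by
$$\Big(\frac{c_i}{t_i}\Big)^\alpha=1+\frac{2\alpha}{\alpha-1}\cdot\frac{t_i-\sigma^2}{3+\sigma^2}.$$
The right side is positive because $\alpha>2$ and $\sigma\le1$. Multiplying by $t_i$ and summing gives $\mathcal E=1$.

We claim that these rates are optimal for SSS. On the simplex $T=1$, the function $\ln(3+\sigma^2)+\alpha^{-1}\ln\mathcal E$ is convex in $(t_i)_i$. Its first term is convex on the ball $\sigma^2\le3$, and its second is convex because $\mathcal E$ is a sum of log-convex functions. At the chosen point, its $i$th partial derivative is
$$\frac{2t_i}{3+\sigma^2}-\frac{\alpha-1}\alpha\Big(\frac{c_i}{t_i}\Big)^\alpha.$$
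This does not depend on $i$, which proves the claim.

It follows that $J^*_{\rm SSS}=(3+\sigma^2)/2\to(3+x^2)/2$ as $n\to\infty$. By (1) and (9),
$$\limsup_{n\to\infty}J^*_{\rm M/M/1/1}\le(1+x)x^{-1/\alpha},$$
which is strictly smaller. ∎

This example has one heavy step. With equal workloads, as assumed in [1], long pipelines also overtake SSS, but only at a larger exponent.

**Theorem 4.** *For equal workloads and every $\alpha>1$,*
$$\lim_{n\to\infty}\frac{J^*_{\rm M/M/1/1}}n=\kappa_\alpha:=\frac\alpha{\alpha-1}\,(2\alpha-2)^{1/\alpha}.$$
*Let $\alpha_1\approx9.63$ solve $\kappa_\alpha=3/2$. For all large $n$, SSS is strictly better than M/M/1/1 if $\alpha<\alpha_1$ and strictly worse if $\alpha>\alpha_1$.*

*Proof.* The weighted AM–GM inequality gives, for $v,x>0$,
$$v+2x\ge\kappa_\alpha\,v^{1-1/\alpha}x^{1/\alpha},\tag{11}$$
with equality when $v=(2\alpha-2)x$.

Take any rates with $T=1$, and put $k=\lceil\sqrt n\,\rceil$ and $\epsilon=\sqrt{\pi/k}$. Let $v$ be the sum of the $n-k$ smallest $t_i$. Each of them is at most $1/k$, so their squares sum to at most $1/k$.

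Since $X$ is symmetric, we may list these servers first in Lemma 2. This gives $X\le\epsilon+1-v$. By Theorem 2,
$$v+2X\le1+X+\epsilon\le(1+\epsilon)\Delta.$$
By (1) and convexity, $P\ge(n-k)^\alpha v^{1-\alpha}/X$. Then (11) gives $J\ge\kappa_\alpha(n-k)/(1+\epsilon)$.

For the upper bound, use (8) with $x=1/(2\alpha-1)$ and $v=1-x$. Then $\Delta\to v+2x$ and
$$P\le x^{-\alpha}+(n-1)^\alpha v^{1-\alpha}/x.$$
Equality holds in (11), so the limit follows.

Finally, $\ln\kappa_\alpha$ is strictly concave in $1/\alpha\in(0,1)$, with end values $0$ and $\ln2$. It therefore crosses $\ln(3/2)$ exactly once. ∎

### D. M/M/1/2\* and Other Finite Buffers

**Lemma 3.** *Every pipeline satisfies $\lambda_i\ge1/X_i$ for all $i$, and $\Delta\ge T+Y$.*

*Proof.* Let $Q_i$ be the number of updates at server $i$, with $Q_1\equiv1$. A ring of clock $i<n$ replaces $Q_{i+1}$ by $\min\{K_{i+1},Q_{i+1}+\mathbf 1\{Q_i>0\}\}$. A ring of clock $i\ge2$ also replaces $Q_i$ by $(Q_i-1)_+$.

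These maps are monotone in the state and in the capacities. With common clocks, every departure time of the M/M/1/1 pipeline is therefore a departure time of the given pipeline, at each server. With (4), this proves the first claim.

Fix $x>0$, and call an update *new* if it is generated after $x$. Put
$$e_i=\phi_i(x),\qquad \ell_0=x,\qquad\ell_i=\nu_i(\max\{e_i,\ell_{i-1}\}).$$
We show that no new update leaves server $i$ before $\ell_i$. This is clear for $i=1$.

For $i\ge2$, no new update reaches server $i$ before $\ell_{i-1}$, by induction. Some update reaches it at time $e_{i-1}<\ell_{i-1}$. Just after $e_{i-1}$, the server is thus serving an update that is not new, and that service lasts until $e_i$. No new update can enter service before $\max\{e_i,\ell_{i-1}\}$, which completes the induction.

The differences $L_i=\ell_i-e_i$ satisfy $L_0=0$ and
$$L_i=(L_{i-1}-W_i)_++W_i',$$
where $W_i$ and $W_i'$ are independent exponentials of mean $t_i$, independent of $L_{i-1}$.

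For fixed $z\ge0$, the variables $(z-W_i)_++W_i'$ and $|z-W_i+W_i'|$ have the same law. They agree when $W_i\le z$. Given $W_i>z$, both are exponential with mean $t_i$. By induction and the symmetry of $W_i-W_i'$, the variable $L_n$ has the law of $|Z_n|$.

Hence $\mathrm E[\ell_n-x]=T+Y$. The argument leading to (5), with $\ell_n$ as a lower bound on the first delivery of a new update, gives $\Delta\ge T+Y$. ∎

**Theorem 5.** *Let the workloads be equal, $n\ge2$ and $2\le\alpha\le5$. Every pipeline, with any rates, finite buffers, service orders and discard rules, satisfies*
$$J>\frac{3n+1}2=J^*_{\rm SSS}.$$

*Proof.* Normalize $T=1$ and put $z=\sum_it_iX_i\le1$. By Hölder's inequality, (1) and Lemma 3,
$$n=\sum_i\Big(\frac{t_i^{1-\alpha}}{X_i}\Big)^{1/\alpha}(t_iX_i)^{1/\alpha}\,t_i^{1-2/\alpha}\le P^{1/\alpha}z^{1/\alpha}\le P^{1/\alpha}z^{1/5}.$$
Using Lemma 3 again,
$$J\ge n(1+Y)\,z^{-1/5}.\tag{12}$$

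Let $\delta_i=X_i-X_{i-1}$, which lies in $[0,t_i]$ by Lemma 2. Then
$$X-z=\sum_it_i(X-X_i)\ge\sum_{i<j}\delta_i\delta_j=\frac{X^2-\sum_i\delta_i^2}2\ge\frac{X^2-\sigma^2}2.$$
With (2), this gives
$$z\le X-\frac{X^2}2+\frac{Y^2}2,\qquad Y\le X\le\min\{1,\tfrac\pi2Y\}.\tag{13}$$

Let $q(y)=2(1+y)/(3+y^2)$. We claim that $z^{1/5}\le q(Y)$, with strict inequality if $Y<1$.

*Case $Y\le0.52$.* Since $X-X^2/2$ increases on $[0,1]$, (13) gives $z^{1/5}\le w(Y)$, where
$$w(y)=\Big(\frac\pi2y-\frac{\pi^2-4}8y^2\Big)^{1/5}.$$
The function $w$ is concave. Rounding up the coefficients of its tangents at $1/5$ and $1/3$ gives
$$w(y)\le0.639+0.7y,\qquad w(y)\le0.711+0.416y.$$
The function $q$ is concave on $[0,1]$, because $q''(y)=4(y^3+3y^2-9y-3)/(3+y^2)^3$. Also
$$q(0)=\tfrac23,\qquad q(\tfrac14)>0.816,\qquad q(0.52)>0.929.$$
Comparing endpoint values shows that $q$ exceeds the first line on $[0,\frac14]$ and the second on $[\frac14,0.52]$.

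*Case $Y\ge0.52$.* Here $10(1-Y)<(1+Y)(3+Y^2)$. Since $q(Y)=1-(1-Y)^2/(3+Y^2)$, Bernoulli's inequality and (13) give
$$q(Y)^5\ge1-\frac{5(1-Y)^2}{3+Y^2}\ge\frac{1+Y^2}2\ge z.$$
The middle inequality is strict if $Y<1$. This proves the claim.

By (12), $J\ge n(3+Y^2)/2$, and $Y^2\ge\sigma^2\ge1/n$. The first bound is strict if $Y<1$. If $Y=1$, then $Y^2>1/n$. ∎

## IV. Parallel Servers

### A. Completion-Driven Policies

Now let there be $m$ servers and equal workloads. Any server may execute any step, and intermediate results may be copied at no cost.

A *completion-driven* policy acts at time $\tau_0=0$ and at the successive step completions $\tau_1<\tau_2<\cdots$. At each of these times it may generate, copy or discard updates. It may also reassign the servers and choose their rates, not all zero.

Its decisions may depend on earlier decisions, on which servers completed, and on independent randomness. They may not depend on elapsed times. All seven designs of [1] are of this kind, and the definition puts no limit on the number of discrete states.

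We assume $\mathrm E\tau_N<\infty$ for every $N$. The average age is
$$\Delta=\limsup_{N\to\infty}\frac{\mathrm E\int_0^{\tau_N}\mathrm{age}(t)\,dt}{\mathrm E\tau_N},$$
and average power is defined in the same way. For ergodic finite-state policies, these are the stationary averages.

### B. Parallel Shared Intermediate Updates (P-SIU)

With a common rate $\mu$, P-SIU behaves like SSS with rate $m\mu$ and draws power $m\mu^\alpha$. By Section III-A, it attains the following bound.

**Theorem 6.** *Let $\alpha\ge3$. For all $n$ and $m$, every completion-driven policy with average power at most $P$ satisfies*
$$\Delta\ge\frac{3n+1}2\,m^{1/\alpha-1}P^{-1/\alpha}.\tag{14}$$
*If $1<\alpha<3$, then for every $m$ and all large $n$, some completion-driven policy violates (14).*

*Proof.* Rescale time so that $m^{\alpha-1}P=1$. Call $[\tau_{k-1},\tau_k]$ epoch $k$, and let $1/\theta_k$ be the sum of the rates in it.

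The minimum of independent exponentials is independent of which one attains it, and the policy does not observe time. Given all decisions and the identities of the completing servers, the epoch lengths are therefore independent exponentials with means $\theta_k$.

By convexity, the power in epoch $k$ is at least $m^{1-\alpha}\theta_k^{-\alpha}$. Thus
$$\limsup_{N\to\infty}\frac{\mathrm E\sum_{k\le N}\theta_k^{1-r}}{\mathrm E\sum_{k\le N}\theta_k}\le1\tag{15}$$
for $r=\alpha$. By Jensen's inequality, (15) also holds for $r=3$ and $r=1$. The case $r=1$ shows that $\mathrm E\tau_N\to\infty$.

Fix $N$. Consider the deterministic schedule with the same decisions and completions, in which epoch $k$ lasts exactly $\theta_k$. Let $a(u)$ be its age and $M=\sum_{k\le N}\theta_k$ its length. An exponential of mean $\theta_k$ has second moment $2\theta_k^2$. The conditional mean area under the true age is therefore
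$$\mathcal A=\int_0^Ma(u)\,du+\frac12\sum_k\theta_k^2.$$

List the deliveries that lower $a$, with generation times $b_1<\dots<b_I$ and delivery times $d_1<\dots<d_I$. Delivery $j$ results from $n$ completions whose epochs lie in $[b_j,d_j]$. Different deliveries use different completions.

Sort these $nI$ epochs by time and cut the list into consecutive blocks of $n$. Let block $j$ span $[b_j',d_j']$, and put $s_j=d_j'-b_j'$. At least $nj$ listed epochs end by $d_j$, so $d_j'\le d_j$. At least $n(I-j+1)$ of them start at or after $b_j$, so $b_j'\ge b_j$.

Set $d_0'=s_0=0$ and $d_{I+1}'=M$. The preceding inequalities give $a(u)\ge s_j+u-d_j'$ on $[d_j',d_{j+1}')$. Hence
$$\int_{d_j'}^{d_{j+1}'}(a(u)-2n)\,du\ge-\tfrac12(2n-s_j)_+^2.$$
For $j\ge1$, the inequality $s(2n-s)\le n^2$ and convexity give
$$(2n-s_j)_+^2\le\frac{n^4}{s_j^2}\le n\sum_{k\in\text{block }j}\theta_k^{-2}.$$
Summing over $j=0,\dots,I$ yields
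$$\int_0^Ma(u)\,du\ge2nM-2n^2-\frac n2\sum_k\theta_k^{-2}.$$
By AM–GM, $\frac12\theta^2\ge\frac23\theta-\frac16\theta^{-2}$. Therefore
$$\mathcal A\ge\Big(2n+\frac23\Big)M-\Big(\frac n2+\frac16\Big)\sum_k\theta_k^{-2}-2n^2.$$
Take expectations, divide by $\mathrm E M=\mathrm E\tau_N$, and use (15) with $r=3$. This gives $\Delta\ge(3n+1)/2$, which is (14).

Now let $\alpha<3$ and fix $z>0$. Run P-SIU with $\theta_k=1$. After each delivery, let all servers race at a common rate through $\lceil\sqrt n\,\rceil$ dummy executions of step 1. Give these equal mean durations that sum to $zn$, and discard their results.

The dummy work uses $o(n)$ energy per cycle, and the cycle length has variance $o(n^2)$. By renewal-reward, as $n\to\infty$,
$$\Delta/n\to1+\frac{1+z}2,\qquad m^{\alpha-1}P\to\frac1{1+z}.$$
The ratio of $\Delta$ to the right side of (14) tends to $(1+z/3)(1+z)^{-1/\alpha}$. This is below 1 for small $z$. ∎

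## V. Numerical Evaluation

Table I lists average ages when all rates equal 1, before any adjustment for power. The entry $4$ for $n=2$ agrees with the formula $2/\mu_1+2/\mu_2$ of [1].

**Table I.** Average age with unit rates.

| $n$ | M/M/1/1, exact | Lower bound $T+X$ for M/M/1/1 | Lower bound $T+Y$ for any pipeline | SSS |
|---|---|---|---|---|
| 2 | $4$ | $4$ | $7/2$ | $7/2$ |
| 3 | $17/3$ | $17/3$ | $39/8$ | $5$ |
| 4 | $584/81\approx7.21$ | $36/5$ | $99/16$ | $13/2$ |

For large $n$, the standardized Erlang density converges uniformly to the normal density, and its moments converge. The two integrals in (6) are then asymptotic to $3\sqrt n/(2\sqrt\pi)$ and $3\sqrt n/(8\sqrt\pi)$. With unit rates,
$$\Delta_{\rm M/M/1/1}=n+\frac{27}{8\sqrt\pi}\sqrt n+o(\sqrt n).$$

At equal speed, a long bufferless pipeline thus has about two thirds of the age of SSS. At equal power, with equal workloads and $\alpha=5$, the comparison is reversed. Since $\kappa_5\approx1.895$, the best choice of rates leaves a long pipeline about 26% above SSS.

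The minimum defining $\alpha_0$ occurs near $x=0.215$. Just above the threshold, the example of Theorem 3 therefore spends about a fifth of its total service time in step 1.

For $n=m=2$ and $\alpha=5$, Theorem 6 gives the exact optimum $\frac74(2/P)^{1/5}$ over completion-driven policies. This is the P-SIU value of [1].

## VI. Open Problems: A Discussion

The exact threshold for buffered pipelines is not settled here. Theorem 5 covers equal workloads and $2\le\alpha\le5$. We do not know whether the inequality $\Delta\ge T+1/\lambda_n$ holds with buffers. Our proof uses the fact that a delivered update never waits.

Preemptive pipelines lie outside Section III, and the comparison in [1] shows that they can beat SSS. Policies with timers or age-dependent rates lie outside Section IV. With equal workloads and $\alpha\ge3$, Theorem 6 shows that any improvement on P-SIU must measure time or act between completions.

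All the proofs use exponential workloads. It is open which other distributions admit a formula like (6).

## VII. Conclusion

We found the exact age of a bufferless non-preemptive exponential pipeline of any length and related it to the pipeline's throughput. Synchronous service is at least as good as all such pipelines, for all mean workloads, precisely when $\alpha\le\alpha_0\approx6.80$. At the exponent $\alpha=5$ and the equal workloads used in [1], finite buffers do not change this ranking. In the same setting, no completion-driven policy improves on sharing intermediate updates, for any number of steps or servers.
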